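# Approximation Schemes for Globally Minimizing Discrete p-Harmonic Energies on $S^{N-1}$ for $p<N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Descent methods for p-harmonic maps into spheres are in general guaranteed only to approach stationary points. We show that, for $1\le p<N$, the global minimum of the finite difference p-energy of maps into $S^{N-1}$ can be approximated to any fixed relative accuracy in polynomial time if the grid is planar, and in every fixed dimension if $p=2$. For the other pairs of dimension and exponent $p<N$ the time is quasi-polynomial. The domain is an arbitrary subset of the grid, and the Dirichlet data need be neither small nor smooth. The results cover the standard discretization and that of Goldfarb, Wen, and Yin. For $p=2$ and $N=3$ we also show that the time cannot be polynomial in the inverse of the accuracy as well, unless P = NP.

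**Key words.** p-harmonic maps, global optimization, finite difference, approximation scheme, Hardy inequality, NP-hardness

**AMS subject classifications.** 58E20, 65N06, 68Q17, 68W25, 90C26

## 1. Introduction.

This paper concerns the global solution of the nonconvex problem

$$\min \int |\nabla \mathbf U|^p\,d\mathbf x,\quad \text{s.t. } |\mathbf U|=1 \text{ and } \mathbf U=\mathbf n_0 \text{ on the boundary}, \tag{1.1}$$

which models liquid crystals, ferromagnets, and the chromaticity of color images. We study its finite difference form.

Fix integers $M,N\ge2$ and a rational number $p\ge1$. Let $G=\{0,\dots,m\}^M$ with $m\ge2$, and let $\Omega$ be any subset of $\{1,\dots,m-1\}^M$. The sites in $\Omega$ are *free*. The others are *pinned* and carry rational unit vectors $\mathbf n_0(x)\in S^{N-1}$. A map $\mathbf U:G\to S^{N-1}$ is *admissible* if it equals $\mathbf n_0$ at the pinned sites. Let $\mathcal E$ be a set of grid edges that contains every edge with a free endpoint. We seek the minimum $E^*$, over admissible maps, of

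$$E(\mathbf U)=\sum_{x\in G}F_x(\mathbf U),\qquad F_x(\mathbf U)=\Bigg(\sum_{i:\,\{x,x-e_i\}\in\mathcal E} t\big(|\mathbf U_x-\mathbf U_{x-e_i}|\big)^2\Bigg)^{p/2}, \tag{1.2}$$

where

$$t(s)=s\qquad\text{or}\qquad t(s)=\frac{s}{\sqrt{1-s^2/4}}. \tag{1.3}$$

The first choice is the standard discretization. The second divides each difference by the length of the corresponding midpoint. It gives the energy (2.16) of Goldfarb, Wen, and Yin [14], with unit mesh widths and smoothing parameter zero. Since it is infinite on antipodal pairs, we require in this case that any edge of $\mathcal E$ between two pinned sites carry data at an angle of at most $\theta_0$, for a fixed $\theta_0<\pi$.

Earlier work falls into three groups. The first uses descent methods and discrete heat flows [1, 6, 14, 23]. For example, the gradient tends to zero along the curvilinear search of [14]. Stationarity suffices when a uniqueness theorem applies, as it does for harmonic maps into an open hemisphere [18]. In general there are nonminimizing solutions, even on a disc [9].

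The second group uses convex relaxations [8, 11, 24], which certify a global minimizer when they happen to be tight. Fantuzzi and Fuentes [12] prove convergence of a hierarchy of relaxations for polynomial functionals with a unique minimizer; this is an asymptotic result.

The third group consists of approximation schemes for planar spin systems [4], based on Baker's method [3]. Their error is a small fraction of the total interaction strength, which is of order $m^M$ here. This says little about (1.2), because $E^*=O(m^{M-p})$ when the data are sampled from a smooth map. The best polynomial-time multiplicative guarantee that we know for (1.2) is a constant factor. It follows, for $p<N$, from the projection argument of Hardt, Kinderlehrer, and Lin [16, 17].

We prove that the factor can be made arbitrarily close to one. For $1\le p<N$ and $0<\epsilon<1$, our algorithm returns an admissible $\mathbf V$ with

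$$E(\mathbf V)\le(1+\epsilon)E^*.$$

For fixed $\epsilon$, it runs in polynomial time if $M=2$ or $p=2$, and in quasi-polynomial time otherwise (Theorem 4.1). The polynomial cases include maps from planar grids into $S^2$ with $p=1$ and $p=2$, the two exponents tested in [14]. They also include the three-dimensional liquid crystal problem $M=N=3$, $p=2$. The domain may have any number of holes. For $p=2$ and $N=3$, a fully polynomial scheme does not exist unless P = NP (Theorem 4.2). These are complexity results: the exponents are large, and we do not propose the algorithm for practical use.

The proof separates the nonlinearity from the combinatorics. We first show that a minimizer is stable under any perturbation of small energy, even one that is large pointwise, if the result is projected back to the sphere from a suitable center. We then show that every function in the unit ball of the discrete Sobolev space is close to one whose values on each separator of a recursive dissection come from a short list. Dynamic programming finds the best combination of list entries. No regularity theory for minimizers is used.

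Several ingredients come from elsewhere. The randomly shifted dissection and its dynamic program are Arora's [2], and the averaged projection is from [16, 17]. Lemma 2.3 resembles the stability inequality of Schoen and Uhlenbeck [20]. Its proof and the cutoffs of section 3.2 use capacitary ideas of Maz'ya [19]. Polynomials of the Laplacian are used for finite range decompositions in [7]. Our rounding is related to tree encoding [10] and frequency envelopes [22].

Section 2 proves the stability theorem, and section 3 constructs the lists. Section 4 presents the algorithm and the two main theorems. The hardness proof is in Appendix A.

## 2. Stability of minimizers.

We assume $1\le p<N$. Positive constants $C,c$ depend only on $M,N,p,\theta_0$. For a scalar or vector function $V$ on $G$, set

$$|\nabla V(x)|=\Bigg(\sum_{i:\,\{x,x-e_i\}\in\mathcal E}|V_x-V_{x-e_i}|^2\Bigg)^{1/2},\qquad \|V\|=\Big(\sum_x|\nabla V(x)|^p\Big)^{1/p}.$$

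The *stencil* of $x$ is $\{x,x-e_1,\dots,x-e_M\}$. Let $X$ be the space of real functions on $\mathbb Z^M$ that vanish off $\Omega$. For these functions the restriction to $\mathcal E$ is immaterial, and $\|\cdot\|$ is a norm.

### 2.1. A truncated energy.

For a constant $T\ge2$, define $\widetilde F_x$ and $\widetilde E$ by replacing $t$ with $\min(t,T)$ in (1.2). This function is Lipschitz on $[0,2]$ and lies between $s$ and $Cs$. Hence admissible maps satisfy

$$|\nabla\mathbf V(x)|^p\le\widetilde F_x(\mathbf V)\le C|\nabla\mathbf V(x)|^p,\qquad \big|\widetilde E(\mathbf V)^{1/p}-\widetilde E(\mathbf V')^{1/p}\big|\le C\|\mathbf V-\mathbf V'\|. \tag{2.1}$$

**Lemma 2.1.** *If $T$ is a sufficiently large constant, then for every admissible $\mathbf V$ there is an admissible $\mathbf V'$ with $E(\mathbf V')\le\widetilde E(\mathbf V)$. It can be computed in polynomial time if $\mathbf V$ is rational. In particular, $\min\widetilde E=E^*$.*

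*Proof.* Fix $2M+1$ distinct rational unit vectors, with mutual distances at least $2c$. Given the values at the $2M$ neighbors of a site, one of the fixed vectors is at distance at least $c$ from all their antipodes. Placing it at the site gives $t\le T_0$ on the incident edges, where $T_0$ does not depend on $T$.

Take $T$ larger than $T_0$ and larger than the permitted values of $t$ on edges between pinned sites. If an edge of $\mathcal E$ has $t\ge T$, make the above replacement at a free endpoint $x$ of it. This affects at most $M+1$ terms of $T^{-p}\widetilde E$, each the $p$th power of the length of a vector in $[0,1]^M$. One entry belonging to an edge at $x$ equals 1. Setting all entries belonging to such edges to zero therefore lowers the sum by at least

$$\min_{0\le A\le M}\big((A+1)^{p/2}-A^{p/2}\big)>0.$$

Inserting their new values raises it by $O(T_0/T)$. For large $T$, the replacement thus lowers both $\widetilde E$ and the number of edges with $t\ge T$. When no such edge is left, $E=\widetilde E$. The last assertion follows because $\widetilde E\le E$. ∎

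From now on $T$ is fixed, and $\mathbf U$ denotes a minimizer of $\widetilde E$.

### 2.2. Projection from a variable center.

For $a\in\mathbb R^N$ with $|a|\le1/4$ and for $v\ne a$, let $\pi_a(v)$ be the point where the ray from $a$ through $v$ meets $S^{N-1}$. Note that $\pi_a$ fixes the sphere. Since $p<N$,

$$\int_{|a|\le1/4}|v-a|^{-p}\,da\le C\qquad\text{for all } v\in\mathbb R^N. \tag{2.2}$$

**Lemma 2.2.** *Let $u,u'\in S^{N-1}$. Whenever the projections are defined,*

$$|\pi_a(v)-\pi_a(v')|\le C\,\frac{|v-v'|}{|v-a|}, \tag{2.3}$$

$$\big|(\pi_a(u+z)-u)-(\pi_a(u'+z')-u')\big|\le C\Big(1+\frac1{|u+z-a|}\Big)\big(|z-z'|+|z|\,|u-u'|\big). \tag{2.4}$$

*Proof.* With $\omega=(v-a)/|v-a|$, we have

$$\pi_a(v)=a+\Big(\sqrt{1-|a|^2+(a\cdot\omega)^2}-a\cdot\omega\Big)\omega.$$

This is smooth in $(a,\omega)$, and $|\omega-\omega'|\le2|v-v'|/|v-a|$, which proves (2.3).

If $|z|\ge1/4$, then (2.4) follows from (2.3) and $|u-u'|\le4|z|\,|u-u'|$. Suppose $|z|<1/4$. Then $|u'+z-a|\ge1/2$, so (2.3) gives

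$$|\pi_a(u'+z)-\pi_a(u'+z')|\le C|z-z'|.$$

The function $\pi_a(u+z)-u$ is smooth for $u\in S^{N-1}$ and $|a|,|z|\le1/4$, and it vanishes at $z=0$. Its Lipschitz constant in $u$ is therefore at most $C|z|$. These two bounds give (2.4). ∎

### 2.3. A Hardy inequality and the stability theorem.

The term $|z|\,|u-u'|$ in (2.4) is controlled by the minimality of $\mathbf U$.

**Lemma 2.3.** *Every nonnegative $\phi\in X$ satisfies*

$$\sum_x\phi_x^p\,|\nabla\mathbf U(x)|^p\le C\|\phi\|^p.$$

*Proof.* 1. Let $\phi_x^+$ and $\phi_x^-$ be the maximum and minimum of $\phi$ on the stencil of $x$, so that $\phi_x^+-\phi_x^-\le2|\nabla\phi(x)|$. Fix $0<\gamma\le1$. For $\tau>0$ put

$$\eta=\min\Big(1,\frac{(\phi-\tau)_+}{\gamma\tau}\Big),\qquad \mathbf V=(1-\eta)\mathbf U.$$

For almost every $a$, the map $\pi_a(\mathbf V)$ is admissible and equals $\mathbf U$ where $\phi\le\tau$. Compare the energies of these two maps and cancel the terms with $\phi_x^+\le\tau$. Using (2.1) and (2.3), and averaging over $a$ by (2.2), we obtain

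$$\sum_{\phi_x^+>\tau}|\nabla\mathbf U(x)|^p\le C\sum_{\phi_x^+>\tau}|\nabla\mathbf V(x)|^p.$$

If $\phi_x^-\ge(1+\gamma)\tau$, then $\mathbf V$ vanishes on the stencil. With $I_x=(\phi_x^-/(1+\gamma),\,\phi_x^+)$, it follows that

$$\sum_{\phi_x^+>\tau}|\nabla\mathbf U(x)|^p\le C\sum_{x:\,\tau\in I_x}\Bigg[|\nabla\mathbf U(x)|^p+\min\Big(1,\frac{|\nabla\phi(x)|}{\gamma\tau}\Big)^p\Bigg], \tag{2.5}$$

where $C$ does not depend on $\gamma$.

2. Integrate (2.5) against $p\tau^{p-1}d\tau$. The left side becomes $Y=\sum_x(\phi_x^+)^p|\nabla\mathbf U(x)|^p$.

Consider a site with $|\nabla\phi(x)|\ge\gamma\phi_x^+/4$. The bracket is bounded by a constant, so its integral is at most $C(\phi_x^+)^p\le C\gamma^{-p}|\nabla\phi(x)|^p$.

At any other site, $\phi_x^-\ge(1-\gamma/2)\phi_x^+$. Thus $I_x$ has length at most $2\gamma\phi_x^+$, and the ratio of its endpoints is at most 4. The integral of the bracket is then at most

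$$2p\gamma(\phi_x^+)^p|\nabla\mathbf U(x)|^p+C\gamma^{-p}|\nabla\phi(x)|^p.$$

Altogether $Y\le C\gamma Y+C\gamma^{-p}\|\phi\|^p$. Choose $\gamma$ with $C\gamma\le1/2$. ∎

Let $\mathcal A$ be the set of points of $\kappa\mathbb Z^N$ in the ball $|a|\le1/4$, where $\kappa=c\,m^{-M}$ for a sufficiently small rational $c$. Its size is polynomial in $m$.

**Theorem 2.4.** *For every $\mathbf z\in X^N$ there is an $a\in\mathcal A$ such that $\pi_a(\mathbf U+\mathbf z)$ is defined and admissible, and*

$$\|\pi_a(\mathbf U+\mathbf z)-\mathbf U\|\le C\|\mathbf z\|.$$

*Proof.* Put $\mathbf V=\mathbf U+\mathbf z$ and $b_x=|\nabla\mathbf z(x)|+|\mathbf z_x|\,|\nabla\mathbf U(x)|$. Lemma 2.3 with $\phi=|\mathbf z|$ gives $\sum b_x^p\le C\|\mathbf z\|^p$. By (2.4),

$$\|\pi_a(\mathbf V)-\mathbf U\|^p\le C\sum_x\big(1+|\mathbf V_x-a|^{-1}\big)^p\,b_x^p. \tag{2.6}$$

Choose $a$ uniformly in the ball of radius $1/8$. By (2.2) and Markov's inequality, the right side is at most $C\|\mathbf z\|^p$ with probability at least $2/3$. The probability that $a$ lies within $2\sqrt N\kappa$ of some $\mathbf V_x$ is at most $(m+1)^M(16\sqrt N\kappa)^N\le1/3$. So there is an $a$ that satisfies the bound and keeps this distance from every $\mathbf V_x$. Moving it to a nearest point of $\mathcal A$ multiplies the right side of (2.6) by at most $2^p$. ∎

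## 3. Short lists for the Sobolev unit ball.

This section concerns only the linear space $X$. Distances between sites are measured in the maximum norm. We use the discrete Poincaré inequality

$$\sum_{x\in A}|v_x-\bar v|^p\le Cr^p\sum_{\text{edges }\{x,y\}\subset A}|v_x-v_y|^p, \tag{3.1}$$

where $A$ is a lattice cube of side $r$, and $\bar v$ is the mean of $v$ over a subset containing at least $3^{-M}|A|$ sites.

### 3.1. Dissections, boxes, and lists.

Let $J=\lceil\log_2m\rceil$. For a *shift* $s\in\{0,\dots,2^J-1\}^M$, the closed cube $-s+[0,2^{J+1}]^M$ contains $G$ and has $\Omega$ in its interior. Divide it repeatedly into $2^M$ equal closed cubes until the side is 1. This is the *dissection* with shift $s$. Put

$$\Sigma_j=\{x\in\mathbb Z^M:\ x_l+s_l\equiv0 \ (\mathrm{mod}\ 2^j)\text{ for some } l\}.$$

The *cross* $\mathcal C_Q$ of a cube $Q$ of side $2^{j+1}$ consists of its interior sites that lie in $\Sigma_j$. Every free site lies in exactly one cross. Probabilities and expectations below refer to a uniformly random shift.

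We also use the unshifted half-open dyadic subcubes of $[0,2^J)^M$ of side at least 1, which we call *boxes*. They form a tree, and $\widehat B$ denotes the parent of $B$. If $B$ has side $r$, then $B^*$ is the set of sites within distance $r$ of the sites of $B$.

**Lemma 3.1.** *Let $Q$ have side $2^{j+1}$ and let $K\ge1$. The family $\mathcal B(Q,K)$ of boxes $B$ of side at least $2^j/K$ for which $B^*$ meets $\mathcal C_Q$ is closed under taking parents. It has at most $C(J+K^{M-1})$ members.*

*Proof.* The first claim follows from $B^*\subset\widehat B^*$. The cross lies in $M$ hyperplane sections of $Q$, so the family has at most $C(1+(2^j/r)^{M-1})$ members of side $r$. Sum over $r$. ∎

Suppose that each cross is given a finite list $\mathcal L_Q$ of functions on $\mathcal C_Q\cap\Omega$. We call $v\in X$ *listed* if its restriction to every cross belongs to the corresponding list.

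**Theorem 3.2.** *Let $\delta\le1/2$ be a power of two. From $\Omega$ and $\delta$ one can compute, for every shift, lists of rational functions with the following property. For every $w\in X$ with $\|w\|\le1$ there are functions $w^s$, listed for the shift $s$, such that*

$$\mathbb E\,\|w^s-w\|^p\le C\delta^p. \tag{3.2}$$

*The lengths of the lists and the time to compute them can be bounded by*

(a) $\exp\big(C(J\delta^{-p})^{M-1}\log(1/\delta)\big)$ *for every $p$;*

(b) $m^{C\delta^{-3M}}$ *if $p=2$.*

In both cases we encode $w$ by labels on the boxes. A label has few possible values once the label of the parent is known, and $w^s$ is determined on $\mathcal C_Q$ by the labels on $\mathcal B(Q,K)$.

### 3.2. Lists for a general exponent.

*Proof of Theorem* 3.2(a). 1. *Labels.* Put $\mu_B=1$ at the root, and elsewhere put

$$\mu_B=\max\Big(\sum_{x\in B}|\nabla w(x)|^p,\ 2^{-M-1}\mu_{\widehat B}\Big).$$

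Then $\mu_B\le\mu_{\widehat B}\le2^{M+1}\mu_B$. By induction from the root, the sum of $\mu_B$ over the boxes of any one side is at most 2.

For a box of side $r$, let $\sigma_B$ be the largest power of two not exceeding $(r^{p-M}\mu_B)^{1/p}$. Let $\bar w_B$ be the mean of $w$ over $B$, and let $c_B$ be a nearest multiple of $\delta\sigma_B$ to it. The label of $B$ is $(\sigma_B,c_B)$. By (3.1),

$$C^{-1}\le\sigma_B/\sigma_{\widehat B}\le C,\qquad |c_B-c_{\widehat B}|\le C\sigma_B. \tag{3.3}$$

At the root, $\sigma_B$ is known, and $|c_B|\le C\sigma_B$ because $w$ vanishes on a face. Thus each label has at most $C/\delta$ possible values, given that of its parent.

2. *Coarse approximations that vanish off $\Omega$.* For a box of side $r=2^i\ge2$, define

$$\|v\|_B^p=\sum_{\text{edges }\{x,y\}\subset B^*}|v_x-v_y|^p+r^{-p}\sum_{x\in B^*}|v_x|^p.$$

Among the functions on $B^*$ that vanish off $\Omega$, let $\psi_B$ minimize $\|1-\psi_B\|_B$ up to a factor 2. This convex problem does not involve $w$ and is solvable in polynomial time [15].

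The competitor $0$ gives $\|\psi_B\|_B^p\le Cr^{M-p}$. If $\bar w_B\ne0$, the competitor $w/\bar w_B$ gives

$$|\bar w_B|\,\|1-\psi_B\|_B\le2\|\bar w_B-w\|_B,$$

and this is trivial if $\bar w_B=0$. The triangle inequality and (3.1) now yield

$$\|c_B\psi_B-w\|_B^p\le C\sum_{x\in B^*}|\nabla w(x)|^p+C\mu_B. \tag{3.4}$$

Let $\beta_B=(1-\operatorname{dist}(\cdot,B)/r)_+$ and $\varphi_B=\beta_B/\max(1,\sum_{B'}\beta_{B'})$, where $B'$ runs over the boxes of side $r$. These functions sum to 1 on $\Omega$ and are $C/r$-Lipschitz. Every edge that meets the support of $\varphi_B$ lies in $B^*$. Define elements of $X$ by

$$P_0(x)=c_{\{x\}},\qquad P_i=\sum_{B\text{ of side }2^i}c_B\varphi_B\psi_B\quad(1\le i\le J).$$

Put $b_i=|\nabla(P_i-w)|+2^{-i}|P_i-w|$. For $i\ge1$ we have $P_i-w=\sum\varphi_B(c_B\psi_B-w)$, and the sets $B^*$ have bounded overlap. Also $|P_0(x)-w_x|\le\delta\sigma_{\{x\}}$. Therefore, by (3.4),

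$$\sum_xb_0(x)^p\le C\delta^p,\qquad \sum_xb_i(x)^p\le C\quad(1\le i\le J). \tag{3.5}$$

3. *Coarsening near the crosses.* Let $K$ be the least power of two with $K\ge J\delta^{-p}$, and put

$$\rho(x)=\max\Big(1,\ \max_{0\le j\le J}\big(2^j/K-\operatorname{dist}(x,\Sigma_j)\big)\Big).$$

This function is 1-Lipschitz. Let $\chi_0,\dots,\chi_J$ be the piecewise linear hat functions with nodes $1,2,4,\dots,2^J$, and define

$$w^s=\sum_{i=0}^J\chi_i(\rho)\,P_i.$$

Call $i$ *active* at $x$ if $\chi_i(\rho)$ is nonzero somewhere on the stencil of $x$. At most $2(M+1)$ indices are active, and $\chi_i(\rho)$ is $2^{1-i}$-Lipschitz. Since $\sum\chi_i=1$,

$$|\nabla(w^s-w)(x)|^p\le C\sum_{i\text{ active at }x}b_i(x)^p. \tag{3.6}$$

Suppose that $i\ge1$ is active. Then $2^{i-1}<\rho(y)<2^{i+1}$ at a point $y$ of the stencil. Hence, for some $j\le J$ with $2^j>K2^{i-1}$,

$$2^j/K-2^{i+1}<\operatorname{dist}(y,\Sigma_j)<2^j/K.$$

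Each $y_l+s_l$ is uniform modulo $2^j$, so this event has probability at most $C2^{i-j}$. Summing over $j$ and $y$ shows that $i$ is active with probability at most $C/K$. The $b_i$ do not depend on the shift, so (3.5) and (3.6) give

$$\mathbb E\,\|w^s-w\|^p\le C\delta^p+CJ/K\le C\delta^p.$$

4. *Counting.* On the cross of a cube $Q$ of side $2^{j+1}$ we have $\rho\ge2^j/K$, so only the $P_i$ with $2^i\ge2^j/K$ contribute there. The restriction of $w^s$ is thus a known function of the labels on $\mathcal B(Q,K)$. Let $\mathcal L_Q$ contain the restrictions produced by all labelings of this family that obey the constraints of part 1. By Lemma 3.1 and $J\le K$, there are at most $(C/\delta)^{CK^{M-1}}$ of them, and they can be enumerated from the root down. ∎

### 3.3. Shorter lists for $p=2$.

The preceding proof pays for the whole energy of $w$ at each of the $J$ scales, which forces $K$ to grow with $m$. For $p=2$ we can divide the energy among the scales and keep $K$ independent of $m$.

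*Proof of Theorem* 3.2(b). 1. *A decomposition with finite range.* Write $|\cdot|_2$ for the $\ell^2$ norm. Let $L$ be the Dirichlet Laplacian on $X$,

$$(Lv)_x=2Mv_x-\sum_{y\text{ adjacent to }x}v_y\qquad(x\in\Omega),$$

so that $\|v\|^2=\langle v,Lv\rangle$. By comparison with the full cube, each eigenvalue has the form $\lambda=4M\sin^2\theta$ with $\pi/(2m)\le\theta<\pi/2$. Define

$$\Phi_i(\lambda)=\Big(\frac{\sin(2^i\theta)}{2^i\sin\theta}\Big)^2,\qquad 0\le i\le J.$$

This is a polynomial in $\lambda$ of degree $2^i-1$ with rational coefficients. Hence $\Phi_i(L)$ enlarges supports by a distance less than $2^i$.

Since $0\le\Phi_i(\lambda)\le\min(1,4M/(4^i\lambda))$, we have $\sum_i4^i\lambda\Phi_i(\lambda)^2\le C$. The Cauchy–Schwarz inequality in an eigenbasis gives, for arbitrary $h_i\in X$,

$$\Big\|\sum_i\Phi_i(L)h_i\Big\|^2\le C\sum_i4^{-i}|h_i|_2^2. \tag{3.7}$$

Every eigenvalue lies in exactly one of the bands $\pi/4<2^i\theta\le\pi/2$, $0\le i\le J$. On the $i$th band, $\Phi_i\ge4/\pi^2$ and $\lambda\ge c4^{-i}$. Let $f_i$ be obtained by projecting $w$ onto this band and applying the inverse of $\Phi_i(L)$ there. Then

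$$w=\sum_i\Phi_i(L)f_i,\qquad \sum_i\big(\|f_i\|^2+4^{-i}|f_i|_2^2\big)\le C. \tag{3.8}$$

2. *Labels.* For a box of side $r=2^i$, put $\alpha_B=r^{-2}\sum_{x\in B}f_i(x)^2$, and increase this number by 1 at the root. By (3.8), the sum of $\alpha_B$ over all boxes is at most $C$. With $d$ the distance in the tree of boxes and $\Lambda=2(2^M+1)$, set

$$\mu_B=\sum_{B'}\Lambda^{-d(B,B')}\alpha_{B'}.$$

The tree has degree at most $\Lambda/2$. Hence

$$\mu_B\ge\alpha_B,\qquad \sum_B\mu_B\le C,\qquad \Lambda^{-1}\le\mu_B/\mu_{\widehat B}\le\Lambda,$$

and $1\le\mu_B\le C$ at the root. Let $\sigma_B$ be the largest power of two not exceeding $(r^{2-M}\mu_B)^{1/2}$.

Divide $B$ into boxes of side $\max(1,\delta r)$. There are at most $\delta^{-M}$ of them, and the mean of $f_i$ over each has modulus at most $2\delta^{-M/2}\sigma_B$. The label of $B$ consists of $\sigma_B$ and these means, rounded to multiples of $\delta\sigma_B$. Given the label of the parent, it has at most

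$$\exp\big(C\delta^{-M}\log(1/\delta)\big) \tag{3.9}$$

possible values. The same bound holds at the root.

Let $g_i$ be the piecewise constant function formed from the rounded means. By (3.1) and (3.8),

$$\sum_i4^{-i}|g_i-f_i|_2^2\le C\delta^2\Big(\sum_i\|f_i\|^2+\sum_B\mu_B\Big)\le C\delta^2. \tag{3.10}$$

3. *Removing the fine scales from the crosses.* Let $K=\delta^{-2}=2^k$. Obtain $h_i$ from $g_i$ by setting it to zero off $\Omega$ and, if $i+k\le J$, also at the sites at distance less than $2^i$ from $\Sigma_{i+k}$. The latter happens at a given site with probability at most $2M/K$. Define

$$w^s=\sum_i\Phi_i(L)h_i.$$

Then (3.7), (3.8), and (3.10) give

$$\mathbb E\,\|w^s-w\|^2\le C\sum_i4^{-i}\big(|g_i-f_i|_2^2+K^{-1}|f_i|_2^2\big)\le C\delta^2.$$

4. *Counting.* Let $Q$ have side $2^{j+1}$. If $i+k\le j$, then $\Sigma_j\subset\Sigma_{i+k}$, so $\Phi_i(L)h_i$ vanishes on $\mathcal C_Q$. The other terms are determined on $\mathcal C_Q$ by the labels on $\mathcal B(Q,K)$. Form $\mathcal L_Q$ by enumerating these labels. By Lemma 3.1 and (3.9), its length is at most

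$$\exp\big(C(J+\delta^{-2(M-1)})\,\delta^{-M}\log(1/\delta)\big)\le m^{C\delta^{-3M}}.\qquad∎$$

## 4. The approximation scheme and its limits.

### 4.1. A dynamic program.

Fix a shift. Suppose that each cross has a list of at most $D$ sphere-valued *candidates* on its free sites. Any choice of one candidate per cross defines an admissible map. We show how to minimize $\widetilde E$ over these choices.

The sites of a relatively open proper face of a dissection cube $Q$ lie either on the boundary of the root or in a single cross. Indeed, the largest $j$ for which such a site belongs to $\Sigma_j$ is determined by the coordinates that are constant on the face. Unless it lies on the boundary of the root, the face is then in the interior of one cube of side $2^{j+1}$. Hence at most $3^M$ crosses meet $\partial Q$. A *state* of $Q$ is a choice of candidates for them.

Assign the term $\widetilde F_x$ to the unit cube $x-[0,1]^M$, whose state determines it. For a larger cube $Q$, the boundary of each child lies in $\partial Q\cup\mathcal C_Q$. A state of $Q$ and a candidate on $\mathcal C_Q$ therefore determine the states of all its children. The least energy in $Q$ satisfies

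$$\operatorname{val}(Q,\text{state})=\min_{\text{candidate on }\mathcal C_Q}\ \sum_{Q'\text{ child of }Q}\operatorname{val}(Q',\text{induced state}). \tag{4.1}$$

Tabulating (4.1) from the unit cubes upward finds an optimal choice in $Cm^MD^{3^M+1}$ evaluations.

### 4.2. The algorithm.

Let $\mathbf H:G\to\mathbb R^N$ equal $\mathbf n_0$ at the pinned sites and minimize $\|\mathbf H\|$ up to a factor 2, without the sphere constraint. This convex problem is solvable in polynomial time [15]. Comparing $\mathbf U$ with $\pi_a(\mathbf H)$ and using (2.1)–(2.3), we find a constant $C_0$ such that

$$\tfrac12\|\mathbf H\|\le\|\mathbf U\|\le(E^*)^{1/p}\le C_0\|\mathbf H\|. \tag{4.2}$$

---

**Algorithm 1.** A global approximation scheme.

STEP 0: **Relax.** Compute $\mathbf H$. If $\|\mathbf H\|=0$, return $\mathbf H$. Otherwise choose powers of two $R$ and $\delta$ with $1\le R/((C_0+1)\|\mathbf H\|)\le4$ and $c\epsilon/2\le\delta\le c\epsilon$, where $c$ is a small constant.

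STEP 1: **Build the lists.** Compute the lists of Theorem 3.2 for every shift.

STEP 2: **Project.** For every shift and every $a\in\mathcal A$, take as candidates on $\mathcal C_Q$ those functions $\pi_a(\mathbf H+R\mathbf v)$, $\mathbf v\in\mathcal L_Q^N$, that are defined. Round their values to rational unit vectors, with error at most $\delta Rm^{-M}$.

STEP 3: **Optimize.** For every shift and every $a$, solve (4.1), evaluating each $\widetilde F_x$ with error at most $\delta R^pm^{-M}$. Apply Lemma 2.1 to the best map found, and return the result.

---

The rounding in STEP 2 can be done in stereographic coordinates.

**Theorem 4.1.** *Fix $M,N\ge2$, a rational $p$ with $1\le p<N$, and either function in* (1.3). *Let $\Omega$, $\mathcal E$, and $\mathbf n_0$ be as in section 1, and let $0<\epsilon<1$. Algorithm 1 is deterministic and returns an admissible $\mathbf V$ with*

$$E(\mathbf V)\le(1+\epsilon)E^*.$$

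*Up to a factor polynomial in the bit length of the data, it can be run in time*

$$\begin{cases} m^{C\epsilon^{-p}\log(2/\epsilon)} & \text{if } M=2,\\[2pt] m^{C\epsilon^{-3M}} & \text{if } p=2,\\[2pt] \exp\big(C(\epsilon^{-p}\log m)^{M-1}\log(2/\epsilon)\big) & \text{in all cases.}\end{cases}$$

*Proof.* 1. Every free site is joined to a pinned site by edges of $\mathcal E$. So if $\|\mathbf H\|=0$, then $\mathbf H$ is admissible and has zero energy.

Otherwise $\mathbf w=(\mathbf U-\mathbf H)/R$ belongs to $X^N$, and $\|\mathbf w\|\le1$ by (4.2). Apply Theorem 3.2 to its components and add the estimates (3.2). For some shift we obtain a function $\mathbf w^s$ with listed components and $\|\mathbf w^s-\mathbf w\|\le C\delta$. Thus

$$\mathbf H+R\mathbf w^s=\mathbf U+\mathbf z,\qquad \mathbf z\in X^N,\quad\|\mathbf z\|\le C\delta R.$$

By Theorem 2.4, there is an $a\in\mathcal A$ with $\|\pi_a(\mathbf H+R\mathbf w^s)-\mathbf U\|\le C\delta R$.

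The projection acts site by site. After rounding, this map is therefore a choice $\mathbf U'$ of one candidate per cross, and $\|\mathbf U'-\mathbf U\|\le C\delta R$. Since $R\le C(E^*)^{1/p}$ by (4.2), the second inequality in (2.1) gives

$$\widetilde E(\mathbf U')\le(1+C\delta)E^*.$$

The evaluation errors in STEP 3 add at most $C\delta E^*$. By Lemma 2.1, the output satisfies $E(\mathbf V)\le(1+C\delta)E^*\le(1+\epsilon)E^*$.

2. There are polynomially many shifts and centers. For each of them, the work is polynomial in the input size and in the bound of Theorem 3.2. Part (a) of that theorem gives the first and third running times, and part (b) gives the second. ∎

### 4.3. Dependence on the accuracy.

The next result, proved in Appendix A, shows that the dependence on $1/\epsilon$ cannot in general be made polynomial.

**Theorem 4.2.** *Let $p=2$, $N=3$, and $M\ge2$, and take either function in* (1.3). *It is NP-hard to approximate $E^*$ with relative error $m^{-5}$, even when each pinned value has $O(\log m)$ bits. Hence, unless P = NP, no algorithm achieves the guarantee of Theorem 4.1 for all domains in time polynomial in the input size and $1/\epsilon$.*

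## 5. Conclusion.

For $1\le p<N$, the discrete p-harmonic Dirichlet problem has a polynomial-time approximation scheme on arbitrary planar grid domains. For $p=2<N$ it has one in every fixed dimension. For harmonic maps into $S^2$, it has no fully polynomial scheme unless P = NP.

Two cases remain open. When $M\ge3$ and $p\ne2$, our running time is only quasi-polynomial; an analogue of Theorem 3.2(b) would make it polynomial. When $p\ge N$, estimate (2.2) fails and our argument gives no guarantee. It would also be useful to know whether a small part of the search in Algorithm 1 can supply good starting points for descent methods such as that of [14].

## Appendix A. Proof of Theorem 4.2.

We reduce from the maximum independent set problem in planar graphs [13], through an antiferromagnetic spin system as in [5]. Throughout, $\mathcal E$ consists of the edges with a free endpoint.

1. *Spins.* Subdividing every edge of a planar graph twice raises its independence number by the original number of edges, and it provides an explicit 3-coloring. We may therefore start from a 3-colored planar graph $\mathcal G$ without isolated vertices. Let it have $q_0$ edges and independence number $\alpha$.

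Attach $\deg(v)-1$ new pendant vertices to each vertex $v$, call them *frozen*, and extend the coloring. Let $q$ be the number of edges of the resulting graph. Give each vertex a spin $\sigma_v=\pm1$, with $\sigma_v=1$ at the frozen vertices. With $y_v=(1+\sigma_v)/2$, the number of edges joining equal spins is

$$\beta(\sigma)=q_0-\sum_{v\in\mathcal G}y_v+2\sum_{uv\in\mathcal G}y_uy_v.$$

Its minimum is $q_0-\alpha$.

Fix $\mathbf k\in S^2$. Assign to the three colors three unit vectors in $\mathbf k^\perp$ at mutual angles $2\pi/3$, and let $\nu_v$ be the vector of the color of $v$. On an edge $uv$, the angle between $\sigma_u\nu_u$ and $\sigma_v\nu_v$ is $2\pi/3$ if the spins are equal and $\pi/3$ otherwise. The squared angles therefore sum to

$$A(\sigma)=\frac{\pi^2}{9}\,q+\frac{\pi^2}{3}\,\beta(\sigma). \tag{A.1}$$

2. *The domain.* Compute a visibility representation [21]. It draws the vertices as disjoint horizontal segments and the edges as vertical segments without crossings, with integer coordinates $O(q)$. Magnify it by a large multiple $S$ of 4. All further changes use edges of the coarse grid $4\mathbb Z^2$.

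Insert the same zigzag, of length $\ell$ between $cS^2$ and $S^2$, in each vertical segment. This gives *wires* of length $\ell+O(qS)$. Prolong each horizontal segment slightly, and complete each T-junction to a four-way junction by a short stub. Each vertex is now a *tree* of length $O(qS)$ with at least one leaf. Call its leaves *anchors*. If $t(s)=s$, attach three further arms of length 4 to every anchor of a nonfrozen vertex.

Let $\Omega$ be the set of lattice points of the drawing. It fits in a grid with $S\le m=O(qS)$. Every free site has one, two, or four free neighbors.

3. *The data.* Each site with two free neighbors receives the pair $\mathbf k,-\mathbf k$ at its two pinned neighbors. For straight sites, this is achieved by giving the pinned site $(x_1,x_2)$ the value $\chi(x_1)\chi(x_2)\mathbf k$, where $\chi(n)=-1$ if $n\equiv3\pmod4$ and $\chi(n)=1$ otherwise. The pinned neighbors of a corner or a dead end are adjacent to no other free site, so their values can be chosen separately. If $M>2$, place the drawing in a coordinate plane, with a pair $\pm\mathbf k$ in each extra direction.

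As a function of the inner product $y$ of its end values, the energy of an edge is $2(1-y)$ or $4(1-y)/(1+y)$. Both are convex, so the cost of a pair is minimal on the circle $S^2\cap\mathbf k^\perp$. For $t(s)=s$ this cost is constant.

An anchor of a frozen vertex receives the pinned neighbors $\nu_v,\mathbf k,-\mathbf k$. For any other anchor, choose unit vectors $\mathbf d_1,\mathbf d_2,\mathbf d_3\in\nu_v^\perp$ with sum zero. We arrange that its cost at the value $u$ is, up to a constant, $\sum_i\Psi(u\cdot\mathbf d_i)$, where $\Psi$ is convex and $\Psi''(0)>0$.

For the second function in (1.3), use the $\mathbf d_i$ as the pinned neighbors of the anchor. Then $\Psi(y)=4(1-y)/(1+y)$.

For $t(s)=s$, give the end of the $i$th arm the pinned neighbors $\mathbf d_i,\mathbf k,-\mathbf k$. The arm then acts as a path of five edges from $u$ to $\mathbf d_i$, and its least energy is

$$\Psi(\cos\theta)=10\big(1-\cos(\theta/5)\big).$$

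Indeed, equal steps attain this value, which is less than 2. So an optimal path has all its angles below $\pi/2$, where $1-\cos$ is convex and increasing. The required properties of $\Psi$ follow from

$$\Psi'(\cos\theta)=\frac{-2}{1+2\cos(2\theta/5)+2\cos(4\theta/5)}.$$

In both cases $\sum_iu\cdot\mathbf d_i=0$ and $\sum_i(u\cdot\mathbf d_i)^2=\frac32(1-(u\cdot\nu_v)^2)$. The anchor cost is thus minimal at $\pm\nu_v$ and grows at least quadratically away from these points.

Let $Z_v=\{\nu_v\}$ if $v$ is frozen and $Z_v=\{\pm\nu_v\}$ otherwise. Let $E_0$ be the explicit sum of the least costs of all pairs and anchors. Every admissible $\mathbf V$ satisfies

$$E(\mathbf V)\ge E_0+c\sum_v\ \sum_{\text{anchors }x\text{ of }v}\operatorname{dist}(\mathbf V_x,Z_v)^2+\sum_{\text{tree and wire edges }\{x,y\}}|\mathbf V_x-\mathbf V_y|^2. \tag{A.2}$$

4. *The minimum.* Given spins $\sigma$, put $\sigma_v\nu_v$ on the tree of $v$ and optimal values on the arms. Along each wire, move uniformly on the shorter arc of $S^2\cap\mathbf k^\perp$. This gives

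$$\ell(E^*-E_0)\le A(\sigma)\big(1+O(q/S)\big).$$

In particular, $E^*-E_0\le Cq/\ell$.

Conversely, apply (A.2) to a minimizer of $E$. By the Cauchy–Schwarz inequality, its values on the tree of $v$ lie within $C(qS\cdot q/\ell)^{1/2}\le Cq/\sqrt S$ of a single point $\sigma_v\nu_v\in Z_v$. Each wire edge has squared length at most $Cq/\ell$, so its energy is at least $1-Cq/\ell$ times its squared angle. The triangle and Cauchy–Schwarz inequalities along each wire then give

$$\ell(E^*-E_0)\ge A(\sigma)-Cq^2/\sqrt S.$$

Combining the two bounds with (A.1), we obtain

$$\ell(E^*-E_0)=\frac{\pi^2}{9}\,q+\frac{\pi^2}{3}(q_0-\alpha)+O\big(q^2/\sqrt S\big). \tag{A.3}$$

Take $S$ to be a large constant times $q^4$, so that the error in (A.3) is below $1/2$. Round the data to rational unit vectors with $O(\log m)$ bits and error at most $m^{-5}$. There are $O(m^2)$ edges in $\mathcal E$, so this changes $E^*=\min\widetilde E$ by $O(m^{-3})$. Moreover, $E^*\le Cm^2$ and $\ell\le m^2$. An approximation of $E^*$ with relative error $m^{-5}$ therefore determines the left side of (A.3) to within $O(1/m)$, and hence determines the integer $\alpha$. ∎
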